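# Finite-Time Observers for the Network-Free Loop Need Not Save Transmissions: Sharp Worst-Case Rates in Event-Triggered Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how many sensor-to-controller transmissions are needed to implement an output feedback when the model is exact, there is no noise, and packets have unlimited size. We construct a smooth four-state plant, a continuous output feedback that globally asymptotically stabilizes a compact set, and a hybrid observer that becomes exact in finite time in this loop. Nevertheless, every causal implementation that preserves convergence transmits at a positive rate along some solution. Hence the finite-time hypothesis of Zhu, Casau and Silvestre cannot be moved from the networked loop to the network-free one. Conversely, every continuously differentiable stabilizing loop can be implemented, on compact subsets of its basin and with unrestricted memory, at an asymptotic rate no larger than an entropy $H$ of the closed loop. We show that: 1) $H$ cannot be replaced by any smaller multiple of $H$; 2) for an equilibrium, $o(t)$ transmissions suffice up to time $t$, and no fixed sublinear function suffices for all smooth plants. The examples are neither analytic nor uniformly observable.

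## I. Introduction

### A. Background

In model-based Event-Triggered Control (ETC), the controller node runs a copy of the plant, which the sensor node corrects from time to time [3], [4]. Zhu, Casau and Silvestre [1] extend this architecture to nonlinear plants, hybrid controllers and finite-time convergent observers. They are motivated by the expectation that an estimate which becomes exact should make the number of transmissions finite.

Their stability theorem combines a hypothesis on the network-free state-feedback loop [1, Assumption 1] with one on the networked loop [1, Assumption 3]. The latter makes the model state equal to the plant state from a uniformly bounded hybrid time on, for all solutions starting near the target. They list the absence of a full separation principle among the limitations of their method.

The lower bounds on communication that we know of either count bits [5], [6], or count transmissions forced by disturbances [7], [8]. Neither kind applies to an exact model with real-valued packets. Indeed, one packet is then enough if some open-loop input reveals the state in finite time while keeping it in the basin of attraction. Dead-beat observer designs such as [9] assume that inputs reveal the state, and revealing inputs exist for observable analytic plants [10]. For plants that are not uniformly observable, Shim and Teel [11] obtain semiglobal practical stabilization by sampled-data output feedback, without minimizing transmissions.

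### B. Motivations

A natural improvement of [1] would ask for finite-time convergence only in the network-free loop. The controller and the observer could then both be certified before the trigger is designed. This raises two questions. Does finite-time convergence survive some event-triggered implementation? If it does not, how many transmissions are needed?

### C. Challenges and approaches

1) A lower bound must hold although a single packet could carry the whole state. We build an output that shows the digits of the state one at a time, each only if the actuator has responded correctly to the previous ones. Continuous feedback reads all the digits in finite time, whereas a transmission gains only one. The mechanism is inspired by pointer chasing [14] and by adversary arguments for mistake bounds [13]. Fresh digits come from a horseshoe, built by the anti-integrable method [15].

2) An upper bound must work without reconstructing the state. We let a bank of models vote on the input, following the halving algorithm of online learning [13]. We renew the bank by a singular-value covering, as in remote state estimation [12]. The additional observation is that states with identical outputs move under one and the same small perturbation of the *closed-loop* flow. Open-loop instability therefore does not enter the rate.

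### D. Contributions

1) For a smooth plant with a finite-time convergent observer in its network-free loop, we prove a linear lower bound on transmissions, valid for all causal schemes (Theorem 1). The improvement of [1] described above is therefore impossible (Corollary 1).

2) For every $C^1$ output-feedback loop, we bound the required asymptotic rate by a closed-loop entropy, with no observability assumption (Theorem 2). The scheme works on compact sets of initial states and uses unrestricted memory.

3) We show that the constant in this bound is optimal (Corollary 2). For equilibria the bound becomes $o(t)$, which is also optimal (Theorem 3).

To our knowledge, neither bound was known for exact models with unlimited packets.

## II. Preliminaries & Notation

State spaces are $\mathbb R^n$ or the flat cylinder $(\mathbb R/3\mathbb Z)\times\mathbb R^{n-1}$. States carry the Euclidean norm and inputs the maximum norm. The closed unit ball is $\mathbb B$, smooth means $C^\infty$, and $\lfloor w\rceil^{1/2}:=\operatorname{sign}(w)|w|^{1/2}$. Hybrid systems and the hybrid basic conditions are as in [2], from which we use two facts.

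**(F1)** [2, Corollary 7.7]. Let a compact set $\mathcal Q$ be forward invariant for a continuous vector field. Suppose that the solutions from each compact set are uniformly bounded and enter $\mathcal Q$ in uniformly bounded time. Then the set $\Omega(\mathcal Q)$ of all limits of sequences $x_i(t_i)$, with $x_i(0)\in\mathcal Q$ and $t_i\to\infty$, is compact and globally asymptotically stable.

**(F2)** [2, Theorem 7.12, Lemma 7.20]. Let $f,\kappa$ be continuous, and let a compact set $\mathcal A$ be asymptotically stable, with basin $\mathcal B$, for
$$\dot x=f(x,\kappa(x)+e(t))\tag{1}$$
with $e=0$. Let $\varpi:\mathcal B\to[0,\infty)$ be continuous, with zero set $\mathcal A$ and compact sublevel sets. Then there is $\beta\in\mathcal{KL}$ with the following property. For each compact $\mathcal K\subset\mathcal B$ and $\varepsilon>0$, there is $\eta_0>0$ such that all solutions to (1) from $\mathcal K$ with $|e|\le\eta_0$ satisfy
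$$\varpi(x(t))\le\beta(\varpi(x(0)),t)+\varepsilon.\tag{2}$$

For a square matrix $M$ with singular values $\sigma_i$, let $\omega(M):=\prod_i\max\{1,\sigma_i\}$. This is the largest norm of an exterior power of $M$, so $\omega$ is continuous and submultiplicative.

**Definition 1.** For a $C^1$ flow $\phi$ and a compact forward invariant set $\mathcal A$, let
$$H:=\lim_{t\to\infty}\frac1t\log_2\max_{x\in\mathcal A}\omega(D\phi_t(x)).$$

The limit exists by subadditivity. It is the singular-value expression associated with restoration entropy in [12].

The next lemma provides the horseshoe.

**Lemma 1.** *For each integer $b\ge2$, there is a smooth $G:\mathbb R\to[-3,3]$ with $|G'|\le2^{b+4}$ such that the map*
$$T(p,q):=(G(p)+q/2,\,-p/2)$$
*has a compact set $\Lambda=T(\Lambda)\subset[-1,1]^2$ and a homeomorphism $(g_j)_{j\in\mathbb Z}:\Lambda\to\{-1,1\}^{\mathbb Z}$ with $g_j\circ T=g_{j+b}$.*

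*Proof.* Let $L:=2^{b+3}$, and take $2^b$ centers in $[-1/2,1/2]$ spaced $8/L$ apart. Set $G(p)=L(p-c)$ within distance $2/L$ of each center $c$. The gaps have length $4/L$, so $G$ extends smoothly with $|G|\le3$ and $|G'|\le2L$.

For each sequence of centers $(c_k)_{k\in\mathbb Z}$, the equations
$$p_k=c_k+(p_{k+1}+p_{k-1}/4)/L$$
have a unique solution in $[-1,1]^{\mathbb Z}$, by contraction. Its Neumann series shows that each $p_k$ is continuous in $(c_k)$ for the product topology. Since $|p_k-c_k|<2/L$, the points $z_k:=(p_k,-p_{k-1}/2)$ form an orbit of $T$, and this orbit determines $(c_k)$. As $T$ is invertible, $(c_k)\mapsto z_0$ is a continuous injection of a compact space. Let $\Lambda$ be its image. Label the centers by the words in $\{-1,1\}^b$, and let $(g_{kb+1},\dots,g_{kb+b})(z_0)$ be the label of $c_k$. ∎

We call $g_j(z)$ the $j$th *digit* of $z\in\Lambda$. Each $g_j$ is extended to a smooth compactly supported function $\mathbb R^2\to[-1,1]$.

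## III. Problem Setup

Consider a plant $\dot x=f(x,u)$, $y=h(x)$, with $f$ and $h$ of class $C^1$. A *plan* is a locally bounded measurable input on a time interval $[t,\infty)$.

**Definition 2.** A *scheme* on a set $\mathcal K$ of initial states consists of a common initial plan and, for each $x_0\in\mathcal K$, a sequence of transmission times, each with a new plan. The actuator applies the most recent plan. We require that:

- each solution exists on $[0,\infty)$, and its number $N(t)$ of transmissions in $[0,t]$ is finite for each $t$;
- if $x_0'\in\mathcal K$ produces the same output as $x_0$ on $[0,t]$ under the input assigned to $x_0$, then both are assigned the same transmission times and plans in $[0,t)$.

The second condition is causality. Memory, computation and packet size are unrestricted. In model-based ETC, the plan is the input that the controller node generates if it receives nothing further.

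We now define the plants for the lower bound. Fix $b\ge2$. The state $x=(s,z,w)$ lies in $\mathcal X:=(\mathbb R/3\mathbb Z)\times\mathbb R^2\times\mathbb R$. It consists of a clock $s$, an oscillator $z=(p,q)$, and an actuator position $w$:
$$\begin{aligned}\dot s&=1,\\ \dot z&=\alpha(s-1)\,(0,2G(p))+\alpha(s-2)Mz,\\ \dot w&=\operatorname{sat}(u)-\operatorname{dz}(w),\\ y&=(s,\ w,\ d(x),\ \nu_1(s)V(z)).\end{aligned}\tag{3}$$
All functions in (3) are smooth, and the clock is output as a point of a circle in $\mathbb R^2$.

*Dynamics.* The function $\alpha\ge0$ is supported in $(0,1)$ and has integral one. The matrix $M$ satisfies $e^M(p,q)=(q,-p)/2$. Thus $z$ is constant for $s\in[0,1]$, and its map over one period is $T$.

The functions $\operatorname{sat}$ and $\operatorname{dz}$ are odd and nondecreasing. We take $\operatorname{sat}(u)=u$ on $[-4,4]$ and $\operatorname{sat}=5$ on $[6,\infty)$. We take $\operatorname{dz}=0$ on $[-1,1]$ and $\operatorname{dz}=6$ on $[2,\infty)$. Hence $|\dot w|\le11$ for every input.

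*The output $d$.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Start from $s_0=0$, $\ell_1=1/4$ and $r_0=0$. For $j\ge1$, let $s_j:=s_{j-1}+\ell_j$, and call $[s_{j-1},s_j)$ *slot $j$*. Take a smooth $\psi_j\ge0$ of integral one that is positive exactly on $(s_{j-1},s_j)$. Define
$$d_j(x):=a_j\,\psi_j(s)\,g_j(z)\,\chi\!\left(\frac{w-r_{j-1}(z)}{\ell_j}\right),\tag{4}$$
where $a_j\in(0,\ell_j/2]$ is so small that $\|d_j\|_{C^j}\le2^{-j}$. Then set
$$r_j:=r_{j-1}+a_jg_j,\qquad \ell_{j+1}:=a_j/100.$$
The sum $d:=\sum_jd_j$ is smooth, with $|d|\le1/2$ and $|\partial d/\partial w|\le1/2$. Moreover,
$$\sum_{i>j}\ell_i\le\frac{a_j}{50},\qquad\sum_{i>j}a_i\le\frac{a_j}{100}.\tag{5}$$
Let $s_\infty:=\lim s_j<1/2$ and $r_\infty:=\lim r_j$. In words, slot $j$ shows digit $j$, provided that $w$ is near the position $r_{j-1}(z)$ encoded by the preceding digits.

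*The output $V$.* Let $\delta_\Lambda\ge0$ be smooth with zero set $\Lambda$, and set
$$V(z):=\Big(\delta_\Lambda(z),\ \delta_\Lambda(z)z,\ \sum_{j\ge0}a_j'g_{-j}(z)\Big).$$
Here $0<a'_{j+1}\le a'_j/3$, and the $a_j'$ decrease fast enough to make the sum smooth. Off $\Lambda$, $V(z)$ determines $z$. On $\Lambda$, it depends only on the digits of index at most zero, and it determines them. The weight $\nu_1$ is supported in $(1/2,1)$ and equals one on $[0.6,0.9]$.

*Feedbacks.* Let $\nu_2$ be smooth with values in $[0,1]$, supported in $(1,3)$, and equal to one on $[3/2,5/2]$. With $\lambda:=40/a_b$, define
$$k_0(y):=d-\lambda\nu_2(s)\lfloor w\rceil^{1/2},\qquad k_1(y):=d-\lambda\nu_2(s)w.\tag{6}$$
The feedback $k_0$ is continuous and $k_1$ is smooth. Both loops have unique forward solutions, because $\dot w$ is smooth for $s\in[0,1]$ and nonincreasing in $w$ otherwise.

Finally, with $\Phi_s$ the flow of $z$ from clock time $0$ to $s$, let
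$$\mathcal Q:=\{(s,\Phi_s(z),w):s\in[0,3],\ |z|\le8,\ |w|\le3\},\qquad\mathcal K_0:=\{0\}\times\Lambda\times\{0\}.$$

## IV. Main Results

We first study the network-free loops.

**Lemma 2.** *For every input, $\mathcal Q$ is forward invariant for (3). Solutions from a compact set are uniformly bounded and enter $\mathcal Q$ in uniformly bounded time. Under $k_0$ or $k_1$, a solution from $\mathcal Q$ satisfies*
$$|w-r_b(z)|\le a_b/4\tag{7}$$
*at every passage through $s=s_\infty$ except possibly the first. Under $k_0$, in the periods of these passages, $w=0$ at $s=0$ and $w=r_\infty(z)$ for $s\in[s_\infty,1]$.*

*Proof.* The first two claims follow from $|T(z)|\le|z|/2+3$ and from $\frac{d}{dt}|w|\le-1$ for $|w|\ge2$.

For $s\in[1,3]$, $|w|$ does not increase under either feedback. For $s\in[3/2,5/2]$, it decreases at speed at least $\min\{4,|u|\}$. Starting from $|w|\le3$, we therefore have $|u|\le4$ within time $3/4$. Under $k_1$, this gives $|w|\le a_b/10$. Under $k_0$, $w$ then reaches zero within a further time $8/\lambda^2<1/4$. Such an interval lies between any two passages through $s_\infty$.

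Now let a period start with $w=w_0$, where $|w_0|\le a_b/10$. For $j\le b$, the solution in slot $j$ is
$$w=w_0+r_{j-1}(z)+a_jg_j(z)\int_{s_{j-1}}^s\psi_j.$$
Indeed, along this function $|w|<1$ and $|w-r_{j-1}|\le2a_j\le\ell_j$, so $\operatorname{dz}(w)=0$ and $\chi=1$ in (4). The later slots move $w$ by at most $a_b/100$, which gives (7). If $w_0=0$, the formula holds for every $j$. ∎

For a solution from $\mathcal K_0$, say that period $k$, the interval $[3k,3k+3)$, *fails* if $|w-r_b(z)|\ge a_b/2$ at time $3k+s_\infty$. Let $F_m$ be the number of failures among the first $m$ periods.

**Lemma 3.** *Every scheme for (3) on $\mathcal K_0$ has a solution such that*
$$N(3m)\ge(b-1)(m-F_m)\qquad\text{for all }m\in\mathbb N.$$

*Proof.* Suppose that $|w-r_j(z)|\ge a_j$ at the end of slot $j$. By (5) and $|\dot w|\le11$, whatever the input,
$$|w-r_i(z)|\ge a_j\left(1-\tfrac{11}{50}-\tfrac1{100}\right)>\tfrac{a_j}2\ge2\ell_{i+1}\tag{8}$$
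for all $i\ge j$ and $s\in[s_j,s_\infty]$. Hence $d=0$ for the rest of the period. If $j\le b$, the period fails.

We fix the digits of $z(0)$ successively, starting with an arbitrary choice of those of index at most zero. Call an initial state in $\mathcal K_0$ a *candidate* if it has the digits fixed so far. We maintain that all candidates have had the same output and the same transmissions. At time $3k$, the fixed digits will be those of index at most $n_k$, where $n_0=0$ and $n_k\ge kb$.

Given the input, $w$ does not depend on $z$. In period $k$, the output in slot $j$ depends on $z(0)$ only through digits $kb+1,\dots,kb+j$. Outside the slots, it depends only on digits of index at most $kb$. By causality, the candidates therefore remain indistinguishable until the start of slot $j=n_k-kb+1$.

At that time, all candidates share the same plan and the same $w$. Let $w^*$ be the value that $w$ would take at the end of the slot under this plan. The two possible values of $r_j(z)$ are $2a_j$ apart. Fix digit $kb+j$ so that $|w^*-r_j(z)|\ge a_j$. The remaining candidates are indistinguishable through slot $j$, and there are two cases.

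- A transmission occurs in slot $j$. We repeat the step with slot $j+1$.
- No transmission occurs in slot $j$. Then $w=w^*$ at its end, so (8) applies and the candidates remain indistinguishable for the rest of the period. If $j<b$, we also fix digits $kb+j+1,\dots,kb+b$ arbitrarily. In that case the period fails.

The first case cannot repeat forever, since the limiting candidate would have infinitely many transmissions in one period. If period $k$ contains $N_k$ transmissions, then $n_{k+1}\ge(k+1)b$ and
$$n_{k+1}-n_k\le N_k+1+(b-1)\mathbf 1_{\{\text{period }k\text{ fails}\}}.$$
The procedure determines a single initial state. Summing along its solution gives $mb\le N(3m)+m+(b-1)F_m$. ∎

**Theorem 1.** *Let $b\ge2$. For $i\in\{0,1\}$, the feedback $k_i$ renders a compact set $\mathcal A_i$ globally asymptotically stable for (3), and $\mathcal K_0\subset\mathcal A_0$. Moreover:*

*(a) Under $k_0$, there is a non-Zeno hybrid observer, satisfying the hybrid basic conditions, whose estimate equals $x$ from some time on. This time is bounded on compact sets of initial states.*

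*(b) If all solutions of a scheme on $\mathcal K_0$ converge to $\mathcal A_i$, for $i=0$ or for $i=1$, then one of them satisfies*
$$N(t)\ge\frac{b-1}{3}\,t-O(1).$$

*Proof.* Let $\mathcal A_i:=\Omega(\mathcal Q)$ under $k_i$. Stability follows from Lemma 2 and (F1). For $z\in\Lambda$, the loop with $k_0$ takes $(0,T^{-m}z,0)$ to $(0,z,0)$ in time $3m$. Hence $\mathcal K_0\subset\mathcal A_0$.

(a) By (5), $r_\infty(z)$ determines the digits of positive index of $z\in\Lambda$. So the continuous map $z\mapsto(r_\infty(z),V(z))$ is injective. Its restriction to $|z|\le8$ has a continuous inverse, which extends to a continuous map $E$ on the whole space by Tietze's theorem.

The observer has state $(\hat z,\iota)\in\mathbb R^2\times\{0,1\}$ and estimate $(s,\hat z,w)$. During flows, $\iota$ is constant and $\hat z$ follows the $z$-equation in (3).

- If $\iota=0$, it flows for $s\notin(0.6,0.9)$ and jumps to $(E(w,\nu_1V),1)$ for $s\in[0.6,0.9]$.
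- If $\iota=1$, it flows for $s\notin(2,2.5)$ and jumps to $(\hat z,0)$ for $s\in[2,2.5]$.

The sets are closed, the maps are continuous, and there are at most two jumps per period. By Lemma 2, every update after the second passage through $s_\infty$ inside $\mathcal Q$ gives $\hat z=z$. Flows preserve this equality.

(b) By Lemma 2 and continuity, (7) holds on $\mathcal A_i\cap\{s=s_\infty\}$. A solution converging to $\mathcal A_i$ thus has finitely many failures. Apply Lemma 3. ∎

**Remark 1.** The bound is nearly attained on $\mathcal K_0$. In the slots of known digits, apply the nominal input. In each of the next $b+1$ slots, hold $w$ until the midpoint, read the digit, and transmit a plan that moves $w$ to $r_j(z)$ by the end of the slot. The last packet also contains the reset prescribed by $k_0$ and the plan for the next period. The known depth grows by one per period, so the solution converges to the nominal one in $\mathcal A_0$, at rate $(b+1)/3$.

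The state feedback $\kappa:=k_0\circ h$ satisfies [1, Assumption 1]. The next result shows that the convergence in Theorem 1(a) is lost once a network is inserted.

**Corollary 1.** *Consider a model-based implementation of $\kappa$ for (3) as in [1], with any hybrid observer and trigger that access the plant only through $y$. If its maximal solutions are complete, then it violates [1, Assumption 3].*

*Proof.* Otherwise there is $T^*$ such that the model state $x_s$ equals $x$ at all hybrid times $t+j\ge T^*$, for all solutions starting near the target set of [1]. Take a point of that set with $x=x_s\in\mathcal K_0$. Fix the nonpositive digits and enough of the positive digits of its $z$-component that all candidates are in this neighborhood.

Run the procedure of Lemma 3, where the plan is the input generated by $x_s$. At each step, choose any continuation of the hybrid solution for one candidate. Its observer and model components are valid for all candidates, since their outputs agree. Stop at a hybrid time with $t+j\ge T^*$. Only finitely many periods and jumps have occurred, so only finitely many positive digits are fixed. Two candidates then have different plant states and the same $x_s$, a contradiction. ∎

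We turn to the upper bound, which concerns a general plant.

**Assumption 1.** The maps $f,h,k$ are $C^1$. With $\kappa:=k\circ h$, a compact set $\mathcal A$ is asymptotically stable for $\dot x=f(x,\kappa(x))$. The set $\mathcal K$ is a compact subset of its basin.

A dynamic controller run at the sensor node is covered by appending its state to both $x$ and $y$. Let $H$ be the entropy of the closed loop on $\mathcal A$.

Fix $\varepsilon>0$ and take $\eta_0$ from (F2). For any applied input, $x$ solves (1) with $e:=u-\kappa(x)$, a signal known to the sensor. While $|e|\le\eta_0$, solutions from $\mathcal K$ stay in a compact set $\mathcal K'$ with $\mathcal A\subset\mathcal K'\subset\mathcal B$.

**Lemma 4.** *Let Assumption 1 hold and let $\varepsilon'>0$. For every sufficiently small $\eta>0$, there are a constant $C$ and a causal procedure with the following property. Started at any time $t_0$ up to which $|e|\le\eta_0$, it keeps $|e|\le\eta$ and makes at most $(H+\varepsilon')t+C$ transmissions in $[t_0,t_0+t]$, for all $t\ge0$.*

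*Proof.* Multiply $\kappa$ and $f$ by cutoffs equal to one near $\mathcal K'$ and near $\mathcal K'\times(\kappa(\mathcal K')+\eta_0\mathbb B)$, respectively. This leaves the relevant solutions unchanged. Both maps now have compact support and a global Lipschitz constant $L\ge1$.

Let $c_n:=(4\sqrt n+1)^n$. Choose a block length $\Delta$ such that
$$\frac{1+\log_2(c_n\bar\omega)}{\Delta}\le H+\varepsilon',\qquad\bar\omega:=\max_{a\in\mathcal A}\omega(D\phi_\Delta(a)).\tag{9}$$
Let $\phi^e$ be the map of (1) over one block. By the variational equation, there is $r>0$ such that, for all small $\eta$,
$$\|D\phi^e(x)-D\phi_\Delta(a)\|\le\tfrac14\quad\text{if }a\in\mathcal A,\ |x-a|\le2r,\ |e|\le\eta.\tag{10}$$
Take $\eta\le\min\{r,\eta_0\}$ so small that, by (F2), solutions in $\mathcal K'$ with $|e|\le\eta$ also lie in $\mathcal A+r\mathbb B$ after a fixed number of blocks. Set $\delta:=\eta\exp(-L\Delta)/(2L)$.

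Call a trajectory *consistent* if it starts in $\mathcal K$ and has produced the observed output under the applied input. All consistent trajectories solve (1) with the same $e$. At the start of each block, the sensor holds finitely many *model states* whose $\delta$-balls cover the current values of all consistent trajectories. Initially these form a $\delta$-net of $\mathcal K'$.

*Within a block.* Each model state $v$ evolves by $\dot v=f(v,u)$. At the start of the block, and whenever $|e|$ reaches $\eta$, the sensor discards every model with $|\kappa(v)-\kappa(x)|>\eta/2$. It then transmits the plan in which $u$ is the coordinatewise median of $\kappa(v)$ over the remaining models. The median is Lipschitz, so this plan is defined by a Lipschitz differential equation.

A model that starts the block within $\delta$ of a trajectory that is still consistent satisfies
$$|\kappa(v)-\kappa(x)|\le L\exp(L\Delta)\,\delta=\eta/2.$$
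It is therefore not discarded, and the bank is never empty. After each transmission $|e|\le\eta/2$, so $|e|\le\eta$ throughout.

When a coordinate of $e$ reaches $\pm\eta$, at least half of the models are wrong by at least $\eta$ in that coordinate, and they are discarded. If block $i$ starts with $m_i$ models and ends with $m_i'$, it thus contains at most $1+\log_2(m_i/m_i')$ transmissions.

*Between blocks.* Each trajectory that is still consistent started the block in the $\delta$-ball of a surviving model. Consider one such ball, containing the starting point $x'$ of such a trajectory. It lies in $x'+2\delta\mathbb B$.

Except in a fixed number of initial blocks, there is $a\in\mathcal A$ with $|x'-a|\le r$. By (10),
$$\phi^e(x'+2\delta\mathbb B)\subset\phi^e(x')+D\phi_\Delta(a)(2\delta\mathbb B)+\tfrac\delta2\mathbb B.$$
The ellipsoid on the right lies in a box with sides $4\delta\sigma_l$, where the $\sigma_l$ are the singular values of $D\phi_\Delta(a)$. This box is covered by at most $\prod_l(4\sqrt n\,\sigma_l+1)\le c_n\bar\omega$ cubes of side $\delta/\sqrt n$. Hence the whole right-hand side is covered by that many $\delta$-balls. Their centers are the new model states, so $m_{i+1}\le c_n\bar\omega\,m_i'$.

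In the initial blocks, the same inequality holds with another constant, because $D\phi^e$ is bounded. Summing over $I$ blocks, the logarithms telescope to give at most $I(1+\log_2(c_n\bar\omega))+O(1)$ transmissions. The claim follows from (9). ∎

**Theorem 2.** *Under Assumption 1, for each $\varepsilon>0$ there is a scheme on $\mathcal K$ whose solutions satisfy (2), converge to $\mathcal A$, and obey*
$$N(t)\le Ht+o(t)$$
*uniformly over $\mathcal K$.*

*Proof.* In stage $i\ge1$, run the procedure of Lemma 4 with $\varepsilon'=1/i$ and a threshold $\eta_i\le\eta_0$, where $\eta_i\to0$. Let $C_i\ge1$ be its constant, and let the stage last $i(C_1+\dots+C_{i+1})$ time units.

At a time $t$ in stage $i+1$, the accumulated constants are at most $t/i$. The excess rates $1/i$ contribute $o(t)$. This proves the count.

Since $|e|\le\eta_0$, (2) holds and $x$ stays in $\mathcal K'$. Since $e\to0$, applying (F2) on $\mathcal K'$ to the tails of the solution gives $\varpi(x(t))\to0$. ∎

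## V. Application

### A. Optimality of the entropy bound

**Corollary 2.** *For every $c<1$, there is a smooth four-state loop satisfying Assumption 1, with $H>0$, for which every scheme whose solutions converge to $\mathcal A$ has a solution with $\liminf_{t\to\infty}N(t)/t\ge cH$.*

*Proof.* Take (3) with $k_1$, $\mathcal A=\mathcal A_1$ and $\mathcal K=\mathcal K_0$. The period map on $s=0$ has the form $\Psi(z,w)=(T(z),W(z,w))$. On this section, use the basis formed by the vector field and the $(z,w)$ directions. In that basis, $D\phi_{3m}=\operatorname{diag}(1,D\Psi^m)$. Changes of basis and partial periods contribute bounded factors, which do not affect $H$.

Since $\det DT=1/4$, we have $\omega(DT)\le2^{b+4}+1/2$. Also, $\partial\dot w/\partial w\le1/2$ for $s\in[0,1/2]$, and $\partial\dot w/\partial w\le0$ otherwise. Hence $0<\partial W/\partial w\le e^{1/4}$.

A constant rescaling of $w$ makes the off-diagonal block of $D\Psi$ arbitrarily small on $\mathcal Q\cap\{s=0\}$. By continuity and submultiplicativity of $\omega$,
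$$3H\le\log_2\big(e^{1/4}(2^{b+4}+1/2)\big)\le b+5.$$
Theorems 1 and 2 give $3H\ge b-1>0$. The rate in Theorem 1(b) is at least $\frac{b-1}{b+5}H$, so it suffices to take $b$ large. ∎

Thus, in the worst case, a packet of unlimited size is worth no more than one bit of closed-loop entropy.

### B. Stabilization of an equilibrium

**Theorem 3.** *(a) Let Assumption 1 hold with $\mathcal A=\{0\}$. There is a scheme on $\mathcal K$ under which the origin is Lyapunov stable and every solution converges to it with $N(t)=o(t)$.*

*(b) For every function $R(t)=o(t)$, there is a smooth single-input plant on $\mathbb R^5$ with the following properties.*

- *A linear static output feedback renders the origin globally asymptotically stable.*
- *So does a continuous static output feedback under which the output of each solution determines its state in finite time. This time depends on the solution.*
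- *Every scheme on a neighborhood of the origin whose solutions are bounded has a solution with $N(t)\ge R(t)$ for all large $t$.*

*Proof.* (a) The closed-loop Jacobian at the origin has no eigenvalue with positive real part. Hence $D\phi_t(0)$ grows at most polynomially, and $H=0$.

Let $\widehat{\mathcal K}\subset\mathcal B$ be a compact neighborhood of the closure of the nominal forward orbit of $\mathcal K$. Choose $t_*>0$ such that the constant input $\kappa(0)$ keeps solutions from that closure in $\widehat{\mathcal K}$ for time $t_*$.

Use $\kappa(0)$ as the initial plan. At multiples of $t_*$, the sensor computes the largest value $\mu$ of $|\kappa(x)-\kappa(0)|$ observed so far. While $\mu=0$, the solution is a nominal one and nothing is sent. At the first check with $\mu>0$, start the scheme of Theorem 2 on $\widehat{\mathcal K}$ with $\varepsilon=\mu$. This gives convergence and $N(t)=o(t)$.

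As $x(0)\to0$, the solution up to that check tends to zero uniformly, and so does $\mu$. Stability then follows from (2).

(b) *Construction.* Assume without loss of generality that $R\ge1$. Choose $t_i\uparrow\infty$ such that $R(t)\le t\exp(-4^{i+1})/i$ for $t\ge t_i$. Take a smooth $\gamma$ on $\mathbb R$ with $0<\gamma\le1$ on $(0,\infty)$ and
$$\gamma\le2^{-i-1}/t_{i+1}\quad\text{on }[2^{-i-1},2^{-i}],\quad i\ge1.\tag{11}$$
A sum of bump functions with small coefficients has these properties.

Let $f,h$ be as in (3) with $b=2$. Define $P(x):=P_1(s)P_2(w-r_b(z))P_3(z,w)$, with smooth factors as follows.

- $P_1\ge0$ has integral $6$ and is supported in $|s-s_\infty|\le\ell_{b+1}$.
- $P_2\in[0,1]$ vanishes for arguments of modulus at most $0.36a_b$, and equals one for modulus at least $0.39a_b$.
- $P_3\in[0,1]$ equals one on $\Lambda\times[-2,2]$ and is supported in $\{|z|\le8,\ |w|\le3\}$.

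Then $P$ is supported in $\mathcal Q$. On the support of $P_1$, $w$ differs from its value at $s_\infty$ by at most $0.11a_b$. So the integral of $P$ over a period is zero if (7) holds, and it is $6$ in a failed period of a solution from $\mathcal K_0$.

Identify $\mathcal X\cong(\mathbb R^2\setminus\{0\})\times\mathbb R^2$ with an open subset of $\mathbb S^4$. Let $\zeta:\mathbb S^4\to[0,1]$ be smooth and supported in $\mathcal X$, with $\zeta^{-1}(1)=\mathcal Q$. In polar coordinates $\xi=\rho\theta$ on $\mathbb R^5$, define
$$\begin{aligned}\dot\theta&=e^{-1/\rho^2}\zeta(\theta)f(\theta,e^{1/\rho}u),\\ \dot\rho&=-e^{-1/\rho^2}\gamma(\rho)(1-P(\theta)),\\ \tilde y&=e^{-1/\rho}\big(1,\ \zeta,\ \zeta h,\ \zeta\,k_1\circ h,\ (1-\zeta)\theta\big),\end{aligned}\tag{12}$$
with $\dot\xi=0$ and $\tilde y=0$ at the origin. As $\rho\to0$, each derivative of the vector field is $O(e^{-1/\rho^2+C/\rho})$ for some $C$, and each derivative of the output is $O(\rho^{-C}e^{-1/\rho})$. The plant is therefore smooth.

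Set $\tau(t):=\int_0^te^{-1/\rho^2}dt'$ and $\Gamma(\rho):=\int_1^\rho dr/\gamma(r)$. The function $\Gamma$ maps $(0,\infty)$ onto $\mathbb R$, and
$$\frac{d\Gamma(\rho)}{d\tau}=-1+P(\theta).\tag{13}$$
Thus $\rho$ is bounded away from zero while $\tau$ is bounded, and $\tau\to\infty$ along every nonzero solution.

*Network-free loops.* Consider $u=e^{-1/\rho}\zeta(\theta)k_i(h(\theta))$. For $i=1$, this is a component of $\tilde y$. For $i=0$, it equals $\tilde y_2\bar k_0(\tilde y_3/\tilde y_2)$, extended by zero at $\tilde y_2=0$. Here $\tilde y_2,\tilde y_3$ are the second and third blocks of $\tilde y$, and $\bar k_0$ is a bounded continuous extension of $k_0$ from $h(\operatorname{supp}\zeta)$. This is a continuous function of $\tilde y$.

Once $\theta$ enters $\mathcal Q$, it stays there and follows the loop (3), (6) in the time $\tau$. By Lemma 2, only a partial passage and the first full passage can contribute to $\int P\,d\tau$, so this integral is at most $12$. Hence $\Gamma(\rho)\le\Gamma(\rho(0))-\tau+12$, which proves global asymptotic stability.

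The output always determines $\rho$. For $\rho>0$, it determines $\theta$ at once if $\theta\notin\mathcal Q$. If $\theta\in\mathcal Q$ and $i=0$, it determines $\theta$ in finite time by Theorem 1(a).

*Lower bound.* Take $\rho(0)>0$ small and $\theta(0)\in\mathcal K_0$. Then $\theta$ stays in $\mathcal Q$, and $\tilde y$ is a function of $(\rho,h(\theta))$. Given the input, $(\rho,s,w)$ depends on $z$ only through $P$. Now $P$ vanishes in slots $1,\dots,b$, and afterwards it involves only the first $b$ digits of the period. The procedure of Lemma 3 has fixed these by then. That procedure therefore applies unchanged, with periods measured in $\tau$.

It yields a solution with $N(t)\ge m-F_m$, where $m=\lfloor\tau(t)/3\rfloor$. By (13), after $m$ periods,
$$\Gamma(\rho)\ge\Gamma(\rho(0))-3m+6F_m.$$
Boundedness of $\rho$ gives $F_m\le m/2+O(1)$, and so $N(t)\ge\tau(t)/6-O(1)$.

Finally, $\dot\rho\ge-\gamma(\rho)$. By (11), $\rho\ge2^{-i-1}$ on $[0,t_{i+1}]$ for all large $i$. For $t\in[t_i,t_{i+1}]$, this gives
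$$\tau(t)\ge t\exp(-4^{i+1})\ge iR(t).$$
Hence $N(t)\ge R(t)$ for all large $t$. ∎

## VI. Conclusion

An observer that converges in finite time under continuous communication does not guarantee finitely many, or even sublinearly many, transmissions. This does not contradict the stability theorem of [1]. It shows that the hypothesis placed there on the networked loop cannot be replaced by finite-time convergence in the network-free loop. For $C^1$ output feedback, the closed-loop entropy $H$ bounds the required rate with an optimal constant, and $o(t)$ is the optimal general bound at an equilibrium.

The results have three limitations: 1) the examples use flat functions and are not uniformly observable; 2) the finite-time observer runs with the non-Lipschitz feedback $k_0$, while the entropy comparison uses the smooth feedback $k_1$ on the same plant; and 3) the scheme of Theorem 2 needs an exact model and unrestricted memory, and we claim neither robustness to noise nor a dwell time for it. Whether a finite-dimensional, well-posed hybrid implementation can approach the rate $H$ is left open.
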